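# Sensitivity Analysis of All Orders from a Constant Number of Propagations

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-way sensitivity functions of a posterior probability in a Bayesian network can all be established from a fixed number of junction-tree propagations. For parameters that vary jointly, the number of propagations used by current methods grows with the number of parameters. In this paper, we show that this growth can be avoided if a small error is allowed. From $O(N)$ propagations at random parameter values, we construct a single function that approximates the posterior under every simultaneous variation of bounded total size, with an error of order $1/\sqrt N$. The bound does not depend on the size or structure of the network, or on how many parameters are varied. We prove that its dependence on $N$ is optimal for methods based on one-way analyses, and so is the order of its exponent in the size of the variation and the probability of the evidence. We further present an approximation scheme for globally optimal parameter tuning that allows arbitrarily many parameters and runs in time linear in the cost of a propagation.

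## 1 INTRODUCTION

The parameters of a Bayesian network are seldom known accurately, and a *sensitivity analysis* is used to find out whether this matters for a posterior probability of interest. A one-way analysis varies the parameters one at a time. Inaccuracies occur together, however, and parameters that have no effect separately may have a large effect jointly. An $n$-way analysis therefore varies sets of $n$ parameters.

Kjærulff & van der Gaag (2000) have shown that one inward and two outward propagations in a junction tree give the one-way analyses for all $m$ parameters of a network. They also asked for the joint effects of all subsets of at most $n$ parameters. For this task they proposed to repeat the one-way analysis at other parameter values and to solve the resulting equations. The number of repetitions then grows with $m$, and the networks they examined have between 738 and 16313 relevant parameters on average.

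Later work has met the same obstacle in *parameter tuning*, where one seeks a small change that makes the outputs meet given constraints (Chan & Darwiche 2004, Salmani & Katoen 2023). Kwisthout & van der Gaag (2008) proved tuning to be $\mathrm{NP}^{\mathrm{PP}}$-complete, and NP-complete for polytrees. They concluded that tractability calls for both easy inference and a bounded number of parameters.

In this paper, we show that for approximate answers the number of parameters need not be bounded. It is enough to bound the total size of the variation. Let $D(x)$ be the Euclidean length of the vector of relative changes in the odds of the parameters $x$, and let $H=\ln(1/p(e))$ for the evidence $e$. Our main result is that $O(N)$ propagations yield, with high probability, a function $\hat y$ that approximates the posterior $y$ with

$$|\hat y(x)-y(x)|\le \frac{C\exp\big(C(D(x)^2+D(x)\sqrt H)\big)}{\sqrt N}\qquad\text{for all }x\text{ simultaneously},$$

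where $C$ is an absolute constant. One run thus covers all $\binom mn$ of the $n$-way analyses, as well as variations in which every parameter changes a little. Since the bound holds for all $x$, it also covers the most harmful variation. Building on this, we show that tuning within a given distance can be solved to any fixed accuracy in linear time.

Our method varies all parameters at random, as is done in an *uncertainty analysis*. Such an analysis is usually thought to say little about specific parameters. When each sample is followed by an outward propagation, however, the samples reveal the effects of all sets of parameters. We prove that both the randomisation and the outward propagation are needed.

Section 2 collects the properties of sensitivity functions that we use, and Section 3 discusses earlier methods. Section 4 shows how to recover all interactions of a single order. Section 5 combines the orders into the main result. Tuning is addressed in Section 6 and lower bounds in Section 7. Section 8 concludes.

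## 2 THE BASIC PROPERTIES

We consider parameters $x=(x_1,\dots,x_m)$ with initial values $x^0\in(0,1)^m$. They are taken from distinct conditional distributions, whose other entries are co-varied proportionally. The functions

$$P_e(x)=p(e)(x),\qquad P_{a,e}(x)=p(a,e)(x)$$

are then multilinear (Castillo et al. 1997), and $0\le P_{a,e}\le P_e\le1$ on $[0,1]^m$. The output of interest is $y=P_{a,e}/P_e$. Several entries of one distribution can be varied too: writing them as $x_1$, $(1-x_1)x_2$, and so on, preserves these properties.

By a *propagation* we mean an inward and an outward pass at a chosen point $x\in(0,1)^m$. It yields the value and the gradient at $x$ of $P_e$ or of $P_{a,e}$ (Kjærulff & van der Gaag 2000, Darwiche 2003). We write $S\ge m$ for its cost. Running times are counted in exact real arithmetic, with a singular value decomposition charged at its usual cost. The letter $C$ denotes absolute constants that may differ between occurrences, and $|\cdot|$ is the Euclidean norm.

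Let $p_0=P_e(x^0)>0$, $H=\ln(1/p_0)$ and $\theta_i=\min(x_i^0,1-x_i^0)$. As in Chan & Darwiche (2002), changes are measured through odds. Let $\Gamma_i\ge1$ be the factor by which the odds $x_i/(1-x_i)$ have increased or decreased from their initial value. We define

$$D(x)^2=\sum_i(\Gamma_i-1)^2,\qquad d(x)^2=\sum_i\min(1,\theta_i/p_0)\,(\Gamma_i-1)^2 .$$

A parameter is called *rare* if $\theta_i<p_0$. The distance $d$ discounts rare parameters. As $d\le D$, an error bound in terms of $d$ is the stronger one.

If the odds of $x_i$ are multiplied by $\rho$, then

$$x_i-x_i^0=\frac{x_i^0(1-x_i^0)(\rho-1)}{1-x_i^0+\rho x_i^0},\qquad x_i(1-x_i)=\frac{\rho\,x_i^0(1-x_i^0)}{(1-x_i^0+\rho x_i^0)^2}. \tag{1}$$

Since $1-x_i^0+\rho x_i^0$ lies between $1$ and $\rho$, it follows that

$$|x_i-x_i^0|\le\theta_i(\Gamma_i-1),\qquad \frac{(x_i-x_i^0)^2}{x_i(1-x_i)}\le\theta_i(\Gamma_i-1)^2,\qquad \theta_i\le2\Gamma_i\,x_i(1-x_i). \tag{2}$$

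We shall use two hypercontractive inequalities (O'Donnell 2014, Chapter 9). Throughout, $\xi$ is uniform on $\{-1,1\}^m$, $\|\cdot\|_q$ is the $L^q$ norm with respect to $\xi$, and $\xi^Z=\prod_{i\in Z}\xi_i$. For $\phi(\xi)=\sum_Zc_Z\xi^Z$,

$$\sum_Zt^{|Z|}c_Z^2\le\|\phi\|_{1+t}^2\qquad(0\le t\le1). \tag{3}$$

If $\phi$ has degree at most $k$, then

$$\|\phi\|_4\le3^{k/2}\|\phi\|_2\le3^{3k/2}\|\phi\|_1, \tag{4}$$

where the second inequality follows from the first by Hölder's inequality.

The first lemma is a form of Chang's inequality, with the proof of Impagliazzo et al. (2014).

**Lemma 1** *Let $P\not\equiv0$ be multilinear with values in $[0,1]$ on $[0,1]^m$. Then, on $(0,1)^m$,*

$$\sum_i\big(x_i(1-x_i)\,\partial_iP\big)^2\le\tfrac12P^2\ln(1/P).$$

*Consequently, $\sqrt{\ln(1/P)}$ is Lipschitz with constant $1/\sqrt8$ as a function of the vector of log-odds.*

*Proof:* Let $\nu_x$ be the distribution of independent bits $U_i$ with means $x_i$. By multilinearity, $P(x)=\mathbb E\,P(U)$. The distribution $\mu(U)=P(U)\nu_x(U)/P(x)$ has relative entropy at most $\ln(1/P(x))$ with respect to $\nu_x$. Since $\nu_x$ is a product, this relative entropy is at least the sum of those of the marginals. By Pinsker's inequality, it is therefore at least $2\sum_i(\mu_i-x_i)^2$, where $\mu_i=\mu(U_i=1)$. The inequality now follows from

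$$x_i(1-x_i)\,\partial_iP(x)=\mathbb E[P(U)(U_i-x_i)]=P(x)(\mu_i-x_i).$$

The left-hand side is the derivative of $P$ with respect to the $i$th log-odds, which gives the second statement. □

The next lemma bounds the denominator of the sensitivity function from below.

**Lemma 2** *For $x\in(0,1)^m$ and $d=d(x)$, we have $P_e(x)\ge p_0\exp(-1-3d^2-d\sqrt H)$.*

*Proof:* Let $x'$ agree with $x$ on the rare parameters and with $x^0$ on the others, and let $p'=P_e(x')$. By (2), the variance of the ratio $\nu_{x^0}/\nu_{x'}$ under $\nu_{x'}$ is

$$\chi^2=\prod_{i\text{ rare}}\Big(1+\frac{(x_i-x_i^0)^2}{x_i(1-x_i)}\Big)-1\le \exp(p_0d^2)-1\le p_0(\exp(d^2)-1).$$

The Cauchy–Schwarz inequality gives $(p_0-p')^2\le p'\chi^2$. Hence $p_0^2\le p'(2p_0+\chi^2)$, and so $p'\ge\frac12p_0\exp(-d^2)$. The log-odds of $x'$ and $x$ are at most $d$ apart. By Lemma 1,

$$\ln\frac1{P_e(x)}\le\Big(\sqrt{H+d^2+\ln2}+\frac d{\sqrt8}\Big)^2\le H+1+3d^2+d\sqrt H.\qquad□$$

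We now introduce the coordinates

$$z_i=(x_i-x_i^0)/\sigma_i,\qquad\sigma_i=\sqrt{\theta_i\max(\theta_i,p_0)}.$$

By (2), $|z|\le d(x)$. For $P=P_e$ or $P=P_{a,e}$, we write

$$F(z)=P(x)/p_0=\sum_Zc_Zz^Z=\sum_{k\ge0}F_k(z),$$

where $F_k$ is homogeneous of degree $k$. The part $F_k$ holds all $k$-way interactions. Their total size $s_k=(\sum_{|Z|=k}c_Z^2)^{1/2}$ is bounded independently of $m$.

**Lemma 3** *For $0<t\le\frac12$, we have $\sum_kt^ks_k^2\le\exp(2tH)+1$. In particular, $s_k^2\le2^{k+1}/p_0$.*

*Proof:* Keep the rare parameters at their initial values and set the others to $x_i^0+\theta_i\xi_i$. Then $P$ becomes a function of $\xi$ with values in $[0,1]$ and mean at most $p_0$. By (3), the sets $Z$ without rare parameters contribute at most $p_0^{2/(1+t)-2}\le\exp(2tH)$.

For the other sets, we expand the second moment of $P(U)$ under $\nu_{x^0}$:

$$p_0^2\sum_Zc_Z^2\prod_{i\in Z}\frac{\theta_i(1-\theta_i)}{\sigma_i^2}=\mathbb E\,P(U)^2\le p_0 .$$

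Every factor in the product is at least $t$, and the factor of a rare parameter is at least $t/p_0$. The sets containing a rare parameter thus contribute at most $1$. The last statement is the case $t=\frac12$. □

## 3 CURRENT METHODS

Exact methods for $n$-way analysis establish all coefficients of the sensitivity function. They do so by solving linear equations (Castillo et al. 1997, Kjærulff & van der Gaag 2000), by propagating tables of coefficients (Coupé et al. 2000), or by computing higher derivatives (Darwiche 2003). The functions for all subsets of size $n$ together have $\sum_{i\le n}\binom mi$ coefficients in their numerators. One propagation supplies at most $m+1$ independent equations. (Kjærulff & van der Gaag count $2m+1$, but the intercept of each one-way function is determined by its slope and the value at the current point.) Solving for all coefficients therefore takes $\Omega(m^{n-1})$ propagations for fixed $n$.

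For variations confined to few parameters, sampling with a union bound reduces the dependence on $m$ to a factor $\log m$. Such a factor also occurs in learning bounded polynomials from random values (Eskenazis & Ivanisvili 2022). This approach does not extend to all variations of bounded size, as Theorem 4 will show.

For tuning, gradient descent (Jensen 1999) gives local optima only. The method of Chan & Darwiche (2004) has a cost that grows with the product of the sizes of the tables involved. Salmani & Katoen (2023) subdivide the parameter space and report results for up to eight parameters.

Several ideas used below come from other fields. Selecting important directions from sampled gradients is the method of active subspaces (Constantine 2015); for quadratic functions it amounts to randomised low-rank approximation (Halko et al. 2011). Fernandez de la Vega et al. (2005) showed that an explicitly given tensor has a low-rank approximation that is uniformly accurate on the unit ball. Closest to our work, De et al. (2021) use gradients at random points to test, with a dimension-free number of queries, whether a function correlates with a low-dimensional one. Their guarantees concern averages under a Gaussian distribution. We further use the median of means (Lugosi & Mendelson 2019), which Bartl & Mendelson (2025) have combined with chaining. What is new here, to our knowledge, is the uniform reconstruction from a dimension-free number of gradients at the optimal rate, together with the tuning scheme and the lower bounds.

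## 4 ANALYSIS OF ONE ORDER WRT. ALL PARAMETERS

In this section, we recover a homogeneous polynomial from its gradients at random points. For a fixed $z$, an unbiased estimate is easily found. It is not accurate for all $z$ at once, because $z$ may be aligned with one of the sample points. We therefore rank the directions by importance and reach $z$ through subspaces of doubling dimension. Each doubling makes uniform estimation harder, but the added directions have smaller variance, and the two effects cancel.

We need three standard results.

* *Symmetrisation and contraction* (Ledoux & Talagrand 1991). For independent copies $g_1,\dots,g_M$ of a random vector $g$,
$$\mathbb E\sup_{|v|\le1}\Big(\mathbb E|\langle v,g\rangle|-\frac1M\sum_j|\langle v,g_j\rangle|\Big)\le2\sqrt{\mathbb E|g|^2/M}. \tag{5}$$
* *Warren's bound* (in the form of Goldberg & Jerrum 1995). Any $B$ polynomials of degree at most $\delta$ in $b\le B$ real variables have at most $(8\mathrm e\delta B/b)^b$ sign patterns.
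* *The Vapnik–Chervonenkis inequality* (Devroye et al. 1996, Theorem 12.5). Suppose a family of events picks out at most $\Pi$ subsets of any $B$ points. Then, except with probability $8\Pi\exp(-B/512)$, all its relative frequencies in $B$ independent trials are within $\frac14$ of their probabilities.

**Theorem 1** *Let $G$ be a homogeneous multilinear polynomial of degree $k\ge1$ whose coefficient vector has norm $s$, and let $M=2^L$. Let $g=\nabla G+r$, where the components of $r$ are multilinear polynomials without monomials of degree below $k$, and $\|\,|r|\,\|_4\le1/\sqrt M$. From $O(kM)$ independent samples $(\xi,g(\xi))$, a function $\hat G$ of at most $M$ linear forms can be constructed such that, with probability at least $1-2^{-k}/20$,*

$$|\hat G(z)-G(z)|\le\frac{C^k(s+1)\,|z|^k}{\sqrt{k!\,M}}\qquad\text{for all }z\in\mathbb R^m.$$

*Proof:* Let $\beta=\sqrt k\,s+1$. Since $\mathbb E|\nabla G(\xi)|^2=ks^2$, we have $\mathbb E|g|^2\le\beta^2$. For $w\in\mathbb R^m$, define $\kappa_w(\xi)=\sum_{|Z|=k-1}w^Z\xi^Z$. The monomials $\xi^Z$ are orthonormal, so

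$$\mathbb E[\langle v,g\rangle\kappa_w]=\langle v,\nabla G(w)\rangle,\qquad\|\kappa_w\|_2\le\frac{|w|^{k-1}}{\sqrt{(k-1)!}}. \tag{6}$$

*Ranking the directions.* From the first $M$ samples we form $\Sigma=\frac1M\sum_jg_jg_j^{\mathsf T}$. Let its eigenvalues be $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. By Markov's inequality, except with probability $2^{-k}/40$, we have $\operatorname{tr}\Sigma\le80\cdot2^k\beta^2$ and the non-negative supremum in (5) is at most $160\cdot2^k\beta/\sqrt M$. We fix such a first batch. Then, for all $v$,

$$\|\langle v,g\rangle\|_1\le\sqrt{v^{\mathsf T}\Sigma v}+160\cdot2^k\beta|v|/\sqrt M .$$

The polynomial $\langle v,\nabla G\rangle$ has degree $k-1$ and differs from $\langle v,g\rangle$ by at most $|v|/\sqrt M$ in $L^4$, hence also in $L^1$. Applying (4) to it gives

$$\|\langle v,g\rangle\|_4\le C^k\Big(\sqrt{v^{\mathsf T}\Sigma v}+\beta|v|/\sqrt M\Big)\qquad\text{for all }v. \tag{7}$$

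For $\ell=0,\dots,L$, let $z^{(\ell)}$ be the projection of $z$ on the first $\min(2^\ell,m)$ eigenvectors of $\Sigma$. Put $z^{(-1)}=0$ and $v_\ell=z^{(\ell)}-z^{(\ell-1)}$. By (7),

$$\|\langle v_\ell,g\rangle\|_4\le C^ka_\ell|v_\ell|,\qquad\text{where }a_\ell=\sqrt{\lambda_{\lceil2^{\ell-1}\rceil}}+\beta/\sqrt M .$$

Because the eigenvalues decrease, $\sum_{j\ge0}2^j\lambda_{2^j}\le2\operatorname{tr}\Sigma$. Therefore

$$\sum_{\ell=0}^L2^\ell a_\ell^2\le10\operatorname{tr}\Sigma+4\beta^2\le C^k\beta^2. \tag{8}$$

The matrix $\Sigma$ has rank at most $M$, so $\Sigma(z-z^{(L)})=0$. Integrating (6) along the segment from $z^{(L)}$ to $z$ and using (7), we find

$$|G(z)-G(z^{(L)})|\le\frac{C^k\beta|z|^k}{\sqrt{(k-1)!\,M}}. \tag{9}$$

*Estimating the increments.* Let $\Delta_\ell(z)=G(z^{(\ell)})-G(z^{(\ell-1)})$. By (6), this is the mean of

$$Y_\ell(\xi,z)=\langle v_\ell,g(\xi)\rangle\int_0^1\kappa_{z^{(\ell-1)}+\tau v_\ell}(\xi)\,d\tau .$$

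All points of this segment have norm at most $|z^{(\ell)}|$. We bound the $L^2$ norm of the product by the product of the $L^4$ norms. With (4) and (6), this gives

$$\|Y_\ell(\cdot,z)\|_2\le b_\ell(z):=\frac{C^ka_\ell\,|v_\ell|\,|z^{(\ell)}|^{k-1}}{\sqrt{(k-1)!}} .$$

Take a second batch of $c_0kM$ samples, where $c_0$ is a large absolute integer. For each $\ell$, split this batch into $B=c_0k2^\ell$ groups of size $M/2^\ell$. Let $\hat\Delta_\ell(z)$ be the median of the group averages of $Y_\ell(\cdot,z)$, and define

$$\hat G(z)=\sum_{\ell=0}^L\hat\Delta_\ell(z).$$

Call a group *bad* for $z$ if its average $\bar Y$ satisfies

$$(\bar Y-\Delta_\ell(z))^2-8\,b_\ell(z)^2\,2^\ell/M>0 .$$

For fixed $z$, this has probability at most $\frac18$ by Chebyshev's inequality. For a fixed group, the left-hand side is a polynomial of degree at most $2k$ in the at most $2^\ell$ coordinates of $z^{(\ell)}$ in the eigenbasis. By Warren's bound, at most $(16\mathrm ec_0k^2)^{2^\ell}$ sets of bad groups occur as $z$ varies. By the Vapnik–Chervonenkis inequality, the probability that some $z$ has more than $\frac38B$ bad groups is at most

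$$8\big(16\mathrm ec_0k^2\exp(-c_0k/512)\big)^{2^\ell}.$$

For $c_0$ large enough, these probabilities sum over $\ell$ to at most $2^{-k}/40$, for every $k$. Outside this event, a majority of the groups is not bad, so that

$$|\hat\Delta_\ell(z)-\Delta_\ell(z)|\le b_\ell(z)\sqrt{8\cdot2^\ell/M}\qquad\text{for all }z\text{ and }\ell .$$

Finally, $\sum_\ell|v_\ell|^2\le|z|^2$. The Cauchy–Schwarz inequality and (8) give

$$|\hat G(z)-G(z^{(L)})|\le\frac{C^k|z|^{k-1}}{\sqrt{(k-1)!\,M}}\sum_\ell2^{\ell/2}a_\ell|v_\ell|\le\frac{C^k\beta|z|^k}{\sqrt{(k-1)!\,M}} .$$

Adding (9) and absorbing the factors $\sqrt k$ into $C^k$ completes the proof. □

Note that the construction uses only the samples. The norm $s$ need not be known.

## 5 ANALYSIS OF ALL ORDERS WRT. ALL PARAMETERS

A propagation returns the gradient of $F$, in which all orders are mixed. We separate order $k$ by taking differences of $k$ propagations along a random line. Higher orders need fewer samples, so the total cost is a convergent series. This leads to our main result.

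**Theorem 2** *For any Bayesian network, any output $y=p(a\,|\,e)$ and any $N\ge1$, a function $\hat y$ can be constructed from $O(N)$ propagations such that, with probability at least $9/10$,*

$$|\hat y(x)-y(x)|\le\frac{C\exp\big(C(d(x)^2+d(x)\sqrt H)\big)}{\sqrt N}\qquad\text{for all }x\in(0,1)^m .$$

*The function $\hat y$ depends on $x$ through at most $N$ linear forms. It is constructed in time $O(NS+N^2m)$ and evaluated, without the network, in time $O(Nm\log 2N)$.*

*Proof:* By rounding down, we may assume that $N=4^K$. Let $F$ be either of the two polynomials from Section 2. For $k=1,\dots,K$, put

$$M_k=N/4^k,\qquad h=h_k=\frac{\sqrt{p_0\min_i\theta_i}}{6(4k)^{k+1}\sqrt N},$$

$$g(\xi)=\frac1{(k-1)!\,h^{k-1}}\sum_{l=0}^{k-1}(-1)^{k-1-l}\binom{k-1}l\nabla F(lh\xi). \tag{10}$$

Since $\sigma_i\le\sqrt{\theta_i}$, we have $kh\sigma_i<\theta_i$. All points $lh\xi$ thus correspond to valid parameter values, and $g(\xi)$ is obtained from $k$ propagations.

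We have $\nabla F(\tau\xi)=\sum_{j\ge1}\tau^{j-1}\nabla F_j(\xi)$. The difference quotient in (10) maps $\tau^{j-1}$ to $0$ for $j<k$ and to $1$ for $j=k$. Hence

$$g=\nabla F_k+r,\qquad r=\sum_{j>k}\gamma_j\nabla F_j,\qquad|\gamma_j|\le2k^jh^{j-k}.$$

By the triangle inequality, (4) and Lemma 3,

$$\|\,|\nabla F_j|\,\|_4^2\le\sum_i\|\partial_iF_j\|_4^2\le3^jj\,s_j^2\le2\cdot16^j/p_0 .$$

As $4kh\le\frac12$, summing the geometric series gives $\|\,|r|\,\|_4\le6(4k)^{k+1}h/\sqrt{p_0}\le1/\sqrt{M_k}$. Theorem 1 therefore applies and yields a function $\hat F_k$. The number of propagations is $O(\sum_kk^2M_k)=O(N)$. The failure probabilities for both polynomials sum to at most $1/10$.

For $k>K$ we put $\hat F_k=0$. The error is then at most $s_k|z|^k/\sqrt{k!}$, while $2^k\ge\sqrt N$. So, for every $k\ge1$ and an absolute constant $C_1$,

$$|\hat F_k(z)-F_k(z)|\le\frac{C_1^k(s_k+1)|z|^k}{\sqrt{k!\,N}} .$$

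Let $\hat F=F(0)+\sum_{k\ge1}\hat F_k$ and $d=d(x)$. For any $0<t\le\frac12$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\sqrt N\,|\hat F(z)-F(z)|\le\Big(\sum_{k\ge1}t^k(s_k+1)^2\Big)^{1/2}\Big(\sum_{k\ge1}\frac{(C_1^2d^2/t)^k}{k!}\Big)^{1/2}\le3\exp\Big(tH+\frac{C_1^2d^2}{2t}\Big).$$

The construction does not involve $t$, so $t$ may depend on $x$. For $d=0$ there is no error. For $d>0$ we take $t=\min(\frac12,d/\sqrt H)$, and find that the error is at most

$$\delta=3\exp\big(C(d^2+d\sqrt H)\big)/\sqrt N .$$

Write $F^e$ and $F^{a,e}$ for the two polynomials. Let $\hat y$ be $\hat F^{a,e}/\hat F^e$ truncated to $[0,1]$, and $0$ if $\hat F^e\le0$. If $\delta\le F^e/2$, then

$$|\hat y-y|\le|\hat F^{a,e}-y\hat F^e|/\hat F^e\le4\delta/F^e .$$

Otherwise the same bound holds trivially. Lemma 2 now gives the stated error.

The number of linear forms is at most $2\sum_kM_k\le N$. The eigenvectors for order $k$ are found in time $O(M_k^2m)$. Each $\kappa_w(\xi)$ is an elementary symmetric polynomial in the numbers $w_i\xi_i$, so one value $Y_\ell(\xi,z)$ takes time $O(k^2m)$ by the usual recurrence. Summing over samples, levels and orders gives the running times. □

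The resulting method can be summarised as follows:

1. Compute $p(e)$ and $p(a,e)$ at the initial parameter values.
2. For each order $k\le\log_4N$, draw $O(kN/4^k)$ random sign vectors $\xi$. For each of them compute (10), once with the evidence $e$ and once with $a$ added.
3. Use the first $N/4^k$ vectors of each order to rank the directions in parameter space.
4. For any $x$ of interest, estimate the increments $\Delta_\ell$ from the remaining vectors, add them over all levels and orders, and take the quotient.

The failure probability is reduced to $\eta$ by taking the pointwise median of $O(\log(1/\eta))$ runs. If $n$ parameters change their odds by a factor of at most $\Gamma$, then $d\le(\Gamma-1)\sqrt n$. This gives the following corollary.

**Corollary 1** *For fixed $\Gamma$, the $n$-way sensitivity functions of all $\binom mn$ subsets can be established to within $\varepsilon$, for all changes of odds by factors up to $\Gamma$, from $\varepsilon^{-2}\exp(O(n+\sqrt{nH}))$ propagations in total, with probability at least $9/10$.*

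For fixed $n$, this number grows more slowly than any positive power of $1/p(e)$.

## 6 PARAMETER TUNING

We now search for a variation with prescribed effects. There are $q$ test cases, each with an output $y_j=p(a_j\,|\,e_j)$ and a target interval $I_j$. In this section, $H\ge0$ is such that $P_{e_j}(x^0)\ge\exp(-H)$ for all $j$. Given a budget $R>0$ and an accuracy $0<\varepsilon<1$, we put

$$\Gamma=R+2,\qquad\Lambda=\Gamma+\sqrt H,\qquad\alpha=\frac{\varepsilon}{8\Gamma\Lambda}.$$

Lengths and gradients are taken in the coordinates $u_i=(x_i-x_i^0)/\theta_i$. By (2), $|u|\le D(x)$. The function $D$ is convex, since each $\Gamma_i-1$ is convex and non-negative.

Let $\mathcal B$ be the box on which $\Gamma_i\le\Gamma$ for all $i$. A *random corner* of $\mathcal B$ has independent coordinates, each taking one of its two extreme values, with mean $x^0$. The gradient at the current point may vanish far from any solution. The next lemma shows that the gradient at a random corner points towards a solution, up to sign, with a probability that does not depend on $m$.

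**Lemma 4** *Let $x,x^*\in\mathcal B$ have $D(x),D(x^*)\le R+1$, and suppose that $|y_j(x)-y_j(x^*)|>\varepsilon$. Let $v=u^*-u$, and let $X$ be a random corner. With probability at least $\varepsilon^2\exp(-21\Lambda^2)$, one of the gradients $g\in\{\nabla P_{e_j}(X),\nabla P_{a_j,e_j}(X)\}$ satisfies $|\langle g,v\rangle|>\alpha|g|$.*

*Proof:* By the mean value theorem, $|\langle\nabla y_j(x'),v\rangle|>\varepsilon$ at some $x'$ between $x$ and $x^*$. Let $p'=P_{e_j}(x')$. By convexity $D(x')\le R+1$, and Lemma 1 gives $1+\ln(1/p')\le\Lambda^2$. Since $\nabla y_j=(\nabla P_{a_j,e_j}-y_j\nabla P_{e_j})/P_{e_j}$, one of the two polynomials, say $Q$, satisfies

$$|\langle\nabla Q(x'),v\rangle|\ge\varepsilon p'/2 .$$

Let $g=\nabla Q(X)$, and let $\mathbb E'$ refer to the product distribution on the corners that has mean $x'$. By multilinearity, $\mathbb E'g=\nabla Q(x')$. By (2) and Lemma 1,

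$$|g|\le2\Gamma\psi(Q(X)),\qquad\text{where }\psi(t)=t\sqrt{1+\ln(1/t)} .$$

The function $\psi$ is increasing and concave on $[0,1]$, with $\psi(1)=1$. Jensen's inequality gives $\mathbb E'|g|\le2\Gamma\psi(p')\le2\Gamma\Lambda p'$. Hence

$$\mathbb E'\big(|\langle g,v\rangle|-\alpha|g|\big)\ge\varepsilon p'/4 .$$

The quantity in brackets is at most $4\Gamma^2$, because $|g|,|v|\le2\Gamma$. Under $\mathbb E'$ it is therefore positive with probability at least $\varepsilon p'/(16\Gamma^2)$.

It remains to pass to corners with mean $x^0$. By (1) and $\Gamma\ge2$, both values of $X_i$ are at least $\theta_i/4$ away from $x_i^0$. The likelihood ratio of the two distributions thus has second moment

$$\prod_i\Big(1+\frac{(x_i'-x_i^0)^2}{\operatorname{Var}X_i}\Big)\le\exp(16|u'|^2)\le\exp(16\Gamma^2).$$

By the Cauchy–Schwarz inequality, the required probability is at least

$$\Big(\frac{\varepsilon p'}{16\Gamma^2}\Big)^2\exp(-16\Gamma^2)\ge\varepsilon^2\exp(-21\Lambda^2).\qquad□$$

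We combine the lemma with the distance argument known from the perceptron (Novikoff 1962). Let

$$T=\lfloor R^2/\alpha^2\rfloor+1=O(\Gamma^4\Lambda^2/\varepsilon^2),\qquad J=\lceil\varepsilon^{-2}\exp(21\Lambda^2)\ln(20T)\rceil .$$

The tuning method has four steps:

1. Start with a list containing only $x^0$.
2. Repeat the following $T$ times. Draw $J$ new random corners and compute the $2q$ gradients at each. From every listed point $x$, take a step of length $\alpha$ along and against each non-zero gradient, and one against $\nabla D(x)$ if $x\ne x^0$. Clip the new points to $\mathcal B$ and add them to the list.
3. Use Theorem 2 to construct functions $\hat y_j$ that, with probability at least $19/20$, are all within $\varepsilon$ of $y_j$ on $\{D\le R+1\}$.
4. Return a listed point with $D(x)\le R+\varepsilon$ for which every $\hat y_j(x)$ is within $2\varepsilon$ of $I_j$.

**Theorem 3** *Suppose that some $x^*$ with $D(x^*)\le R$ has $y_j(x^*)\in I_j$ for all $j$. Then, with probability at least $9/10$, the method returns a point $x$ with $D(x)\le R+\varepsilon$ for which every $y_j(x)$ is within $3\varepsilon$ of $I_j$. It uses $q\log(2q)\,(\exp(\Lambda^2)/\varepsilon)^{O(1)}$ propagations and $m\,(q\exp(\Lambda^2)/\varepsilon)^{O(T)}$ further operations.*

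*Proof:* Call $x$ *good* if $D(x)\le R+\varepsilon$ and $|y_j(x)-y_j(x^*)|\le\varepsilon$ for all $j$. We follow one sequence of listed points, starting from $x^0$. Suppose that the current point $x$ is not good, and let $v=u^*-u$. We claim that the next round offers a unit direction $w$ with $\langle w,v\rangle>\alpha$, except with probability $1/(20T)$.

If $D(x)>R+\varepsilon$, convexity gives $\langle-\nabla D(x),v\rangle>\varepsilon$. On $\mathcal B$, the slope of $\Gamma_i$ in $u_i$ has size $\theta_i\Gamma_i/(x_i(1-x_i))\le2\Gamma^2$, by (2). So $|\nabla D(x)|\le2\Gamma^2\le\varepsilon/\alpha$, and the claim holds. If $D(x)\le R+\varepsilon$, it follows from Lemma 4, as the new corners are independent of $x$.

For such a direction, $|v-\alpha w|^2<|v|^2-\alpha^2$. Clipping does not increase the distance to $x^*\in\mathcal B$. The initial squared distance is at most $R^2<T\alpha^2$, so this decrease cannot occur $T$ times. With probability at least $19/20$, the list therefore contains a good point.

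If Step 3 succeeds, a good point passes the test in Step 4, and every point that passes has the stated properties. The costs follow from Theorem 2, the $2qJT$ propagations in Step 2, and the bound $(4qJ+2)^T$ on the length of the list. □

For one test case, the total time is $S\cdot2^{\mathrm{poly}(R,H,1/\varepsilon)}$. The list does not depend on the target interval. Taking the largest and smallest values of $\hat y$ over its points with $D\le R+\varepsilon$ thus also approximates the worst-case outputs within the budget.

## 7 LOWER BOUNDS

In this section, we consider methods that learn about the network only through the values and gradients of $P_e$ and $P_{a,e}$ with respect to the $m$ parameters under study. They may choose their points adaptively and at random, and they receive exact answers. A method has *accuracy $\varepsilon$* on a region if, with probability at least $2/3$, it returns a function within $\varepsilon$ of $y$ throughout that region.

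In the networks below, $P_e$ is known and $P_{a,e}$ is affine in an unknown vector $c$. A propagation then reveals at most $m+1$ linear functionals of $c$. The following lemma uses Gaussian measures in the manner of Heinrich (1992).

**Lemma 5** *Let $c$ be uniform on $[-1,1]^M$. If $\hat c$ is computed from at most $M/2$ adaptively chosen linear functionals of $c$, then $|\hat c-c|\le\sqrt M/40$ with probability at most $2^{-M}$.*

*Proof:* Fix the random choices of the procedure, and first let $c$ be standard Gaussian. Given the answers, $c$ is standard Gaussian on an affine subspace of dimension at least $M/2$. Hence $\mathbb E\exp(-400|\hat c-c|^2)\le801^{-M/4}$. By Markov's inequality, the probability of success is at most $(\mathrm e/801)^{M/4}$.

The uniform density is at most $(\pi\mathrm e/2)^{M/2}$ times the Gaussian density. The lemma follows since $(\pi\mathrm e/2)^2\,\mathrm e/801<1/16$. □

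We first show that the rate in Theorem 2 is optimal, and that both the outward propagation and the randomisation are needed.

**Theorem 4** *Consider networks without evidence and the region $\{d\le2\}$. There is a constant $\varepsilon_0>0$ such that, in the worst case:*

1. *accuracy $\varepsilon\le\varepsilon_0$ requires $\Omega(1/\varepsilon^2)$ propagations;*
2. *accuracy $\varepsilon_0$ requires $\Omega(m)$ evaluations if gradients are not available;*
3. *accuracy $\varepsilon_0$ requires $\Omega(m)$ propagations for a deterministic method.*

*Proof:* Take binary roots $B_1,\dots,B_k$ and $B_1',\dots,B_k'$, with $k\ge2$. Their probabilities $x_i$ and $x_j'$ of being true, initially $1/k$, are the $m=2k$ parameters. Let $a$ have probability $(1+c_{ij})/2$ if $B_i$ and $B_j'$ are the only true roots, and $\frac12$ in all other cases. Then

$$y=\tfrac12+\tfrac12\sum_{i,j}c_{ij}\,\varphi_i(x)\varphi_j(x'),\qquad\varphi_i(x)=x_i\prod_{l\ne i}(1-x_l).$$

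For $s,t\in\{-1,1\}^k$, multiply the odds of $x_i$ by $1+s_i/2$ and those of $x_j'$ by $1+t_j/2$. The resulting point has $d^2\le2$. There, $\varphi_i(x)$ equals $1+s_i/2$ times a factor that is independent of $i$ and at least $\mathrm e^{-3}/k$. The same holds for $x'$ and $t$.

Suppose that two matrices with entries in $[-1,1]$ both give outputs within $\varepsilon$ of the same function. Their difference $b$ then satisfies $|\sum b_{ij}(1+s_i/2)(1+t_j/2)|\le4\mathrm e^6\varepsilon k^2$. Combining the four choices $(\pm s,\pm t)$ gives

$$\max_{s,t}\sum_{i,j}b_{ij}s_it_j\le16\mathrm e^6\varepsilon k^2 . \tag{11}$$

For the first statement, choose $t$ at random and then $s$ optimally. By (4), the maximum is at least $\frac13\sum_i|b_i|$, where the $b_i$ are the rows of $b$. Each row has norm at most $2\sqrt k$, so $\sum b_{ij}^2\le96\mathrm e^6\varepsilon k^{5/2}$. Take $k$ to be a sufficiently small constant multiple of $1/\varepsilon^2$. Any matrix consistent with an accurate answer is then within $k/40$ of $c$. By Lemma 5 with $M=k^2$, more than $k^2/(2(2k+1))\ge k/5$ propagations are needed.

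For the second statement, restrict to matrices $c_{ij}=c_i$. Taking all $t_j=1$ in (11) shows that an accurate answer determines the vector $c$ to within $\sqrt{32\mathrm e^6\varepsilon_0k}\le\sqrt k/40$. By Lemma 5 with $M=k$, more than $k/2$ values are needed.

For the third statement, run the method with $c=0$, and suppose that it uses at most $k/2$ points. Consider the vectors $f\in[-1,1]^k$ with $\sum_if_i\varphi_i(x)=0$ at all these points. They form a non-empty polytope, and a vertex $f$ of it has at least $k/2$ entries $\pm1$. Choose $f'$ likewise for $x'$, and put $c_{ij}=f_if_j'$. Then $y-\frac12$ is a product of two factors that both vanish at the points used. The method therefore sees the same values and gradients as for $c=0$. But the left-hand side of (11) is at least $k^2/4$, a contradiction for small $\varepsilon_0$. □

The exponent in Theorem 2 has the right order as well, even on the smaller region defined by $D$.

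**Theorem 5** *Let $R\ge1$ and $H\ge0$, with $R^2+R\sqrt H$ sufficiently large. On networks with $p_0\ge\exp(-H)$, accuracy $1/100$ on $\{D\le R\}$ requires $\exp(\Omega(R^2+R\sqrt H))$ propagations in the worst case.*

*Proof:* Take $k$ binary roots, whose probabilities, initially $\frac12$, are the parameters. By Hoeffding's inequality, a Hamming ball of radius $k/4$ holds a fraction of at most $\exp(-k/8)$ of their configurations. For any $M\le\exp(k/8)$, we can thus greedily choose configurations $w_1,\dots,w_M$ at pairwise distances above $k/4$.

Let $a$ have probability $(1+c_j)/2$ when $w_j$ is the chosen configuration nearest to the roots, with ties broken arbitrarily. Let $x^j$ be obtained by moving the odds of every root towards $w_j$ by a factor $\Gamma$. Then $D(x^j)=(\Gamma-1)\sqrt k$.

If $H<R^2$, we use no evidence and take

$$k=\lfloor R^2/324\rfloor,\qquad\Gamma=19,\qquad M=\lfloor\exp(k/8)\rfloor .$$

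At $x^j$, each root disagrees with $w_j$ with probability $1/20$. The roots are then within distance $k/8$ of $w_j$, except with probability $\exp(-\Omega(k))$.

If $H\ge R^2$, we take

$$k=\lceil H\rceil,\qquad\Gamma=1+R/\sqrt k,\qquad M=\lfloor\exp(R\sqrt k/16)\rfloor .$$

The evidence states that the roots equal one of $w_1,\dots,w_M$, so $p_0=M2^{-k}\ge\exp(-H)$. Since $\ln\Gamma\ge R/(2\sqrt k)$, the posterior probability at $x^j$ of the configurations other than $w_j$ is at most $M\Gamma^{-k/4}\le\exp(-R\sqrt k/16)$.

In both cases, $D(x^j)\le R$ and $y(x^j)$ is within $1/1000$ of $(1+c_j)/2$. An accurate answer thus determines each $c_j$ to within $1/40$. By Lemma 5, more than $M/(2k+2)$ propagations are needed. In both cases $\ln M=\Omega(R^2+R\sqrt H)$ and $k=O(\ln^2M)$, which gives the bound. □

## 8 CONCLUDING REMARKS

The main attraction of one-way analysis in a junction tree is that the number of propagations does not depend on the number of parameters. We have shown that this remains true for joint variation of any order, provided that the total variation is bounded and a small error is accepted. Within such a bound, the posterior of any Bayesian network is approximately a function of a bounded number of linear combinations of its parameters. Random propagations suffice to find both the combinations and the function.

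The results have limits. Our constants are large, and we have made no experiments. The small steps in (10) call for high precision, although they can be avoided by propagating truncated power series in $\tau$. The lower bounds concern methods that see only one-way analyses, and they treat the rate and the exponent separately. We do not know whether the running time of the tuning method is optimal. Finally, changing all $m$ parameters by a constant factor gives $D^2$ of order $m$. Our bounds are then exponential in $m$, as the hardness of unrestricted tuning would lead one to expect.
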